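# Almost Sure Agreement and Its Exact Rate in Distributed Decision Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** — A set of agents with a common prior and a common strongly convex cost exchange optimal tentative decisions over a strongly connected network, on a deterministic schedule with bounded delays and bounded gaps. Tsitsiklis and Athans proved that their disagreement vanishes in probability, even under imperfect memory. We show that it is square summable and hence vanishes almost surely. For synchronous communications we determine, within absolute constants, the worst-case time needed to reduce the mean square disagreement to a small fraction $\varepsilon^2$ of the prior cost. On every two-way network of diameter $d$, this time is of order $d^2/\varepsilon^2$ for general costs, whatever the memory. It is of order $d^2/(\min\{L,d\}\,\varepsilon^2)$ for quadratic costs and a memory of $L$ rounds. On a directed ring of $N\ge7$ agents it is of order $N^2/\varepsilon^2$, even with quadratic costs and perfect memory. We also lower Aaronson's bound on the number of messages exchanged by Bayesian estimators from $O(Nd^2/\delta\varepsilon^2)$ to $O(Nd/\delta\varepsilon^2)$. For fixed $\delta\le1/2$ and Gaussian observations, we show that no deterministic schedule does better on the directed ring.

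## I. INTRODUCTION

Suppose that $N$ agents share a probabilistic model and a cost function, but not their observations. Each computes the decision that looks best to him and reports it to his neighbors, who then revise their own. We ask how long these agents can go on disagreeing, and how the answer depends on the network and on what they remember.

The subject begins with Aumann [2], who showed that commonly known posteriors coincide. Geanakoplos and Polemarchakis [6], Borkar and Varaiya [4], and Parikh and Krasucki [9] showed that repeated announcements bring agreement about. Tsitsiklis and Athans [11] passed from estimation to general strongly convex costs and allowed the agents to forget almost everything. Their main result [11, Theorem 1] assumes a deterministic schedule with bounded delays and bounded intervals between transmissions. It states that the successive changes in each agent's decision, and the differences between agents, tend to zero in probability and in a weighted mean square. It gives no rate and does not assert convergence along sample paths.

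The best rate that we know of for arbitrary priors and networks is due to Aaronson [1, Theorem 10]. It concerns agents with perfect memory who estimate a $[0,1]$-valued variable on a strongly connected network of diameter $d$. After $O(Nd^2/\delta\varepsilon^2)$ messages, every pair agrees within $\varepsilon$ with probability $1-\delta$. Collina *et al.* [5] obtain rates under calibration assumptions when all agents converse directly with a distinguished one. Mossel, Olsman, and Tamuz [8] prove exact convergence in $2Nd$ rounds for a particular Gaussian model with one signal per agent.

In Section III we show that, under the hypotheses of [11, Theorem 1], the squared disagreements have a finite sum. This gives almost sure agreement and an explicit rate, of order $d^2/n$ for synchronous communications. We then show that a quadratic cost, two-way links, and a memory of $L$ rounds together improve the rate by the factor $\min\{L,d\}$. The reason is that two neighbors who remember their past differences cannot keep differing in the same direction. Their successive differences are orthogonal, and largely cancel when averaged over time.

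In Section IV we prove matching lower bounds. They show that none of the three conditions can be dropped: without any one of them, the worst case returns to order $d^2$. In Section V we apply the results to Aaronson's problem, remove a factor $d$ from his bound, and show that the new bound is attained on directed rings for fixed $\delta$.

Our first theorem uses established ideas. The expected cost serves as a potential in [11] and [1], and Kearns, Roth, and Ryu [7] telescope it along a path of least squares predictors. The new ingredients are the cancellation argument and the lower bounds. Among the latter, the ring example is related to a construction of Bateni *et al.* [3], in which Gaussian features rotate by a small angle from one agent to the next. That work and [7] concern the accuracy of agents who act once. Our agents act repeatedly, and on the ring their errors must be orthogonal to every message they have ever received.

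The lower bounds have some limitations. Each example depends on the required accuracy. The examples on two-way networks use observations that arrive during the process, which [11] allows, and the one with a general cost is nonsmooth and of high dimension. All of them concern agents who transmit optimal tentative decisions; we say nothing about other kinds of messages.

### Motivation

A theorem on asymptotic agreement does not tell a designer what resources to provide. Storing old messages and installing return links both have a price, and from the point of view of [11] neither is needed. Our results measure what they are worth. For quadratic costs on a two-way network, the worst-case time to agreement is inversely proportional to the memory until the memory reaches the diameter, after which more memory gains only a constant factor. On a directed ring, even perfect memory gains only a constant factor.

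## II. MODEL FORMULATION

We use the model of [11]. There are $N\ge2$ agents, a probability space $(\Omega,\mathcal F,\mathcal P)$, and a cost $c:\Omega\times R^p\to[0,\infty)$. Superscripts index agents and subscripts index the times $n=0,1,\dots$. All $\sigma$-fields are completed.

*Assumption 1:* The cost is jointly measurable and $E[c(v)]<\infty$ for all $v$. There is a measurable, symmetric, positive definite matrix $Q(\omega)$ such that $v\mapsto c(\omega,v)-v^TQ(\omega)v$ is convex for every $\omega$.

Assumptions 1.2 and 2 of [11], with their modulus $A(\omega)$, give the case $Q=4AI$. We call the cost *quadratic* if $c(\omega,v)-v^TQ(\omega)v$ is affine in $v$. The *estimation problem* $c(v)=|x-v|^2$ is an example, with $Q=I$. For random vectors we write
$$\langle w,w'\rangle=E[w^TQw'],\qquad \|w\|^2=\langle w,w\rangle .$$

The information of agent $i$ at time $n$ is a $\sigma$-field $\mathcal F_n^i$, which may include new observations. By [11, Lemma 1], there is an almost surely unique minimizer $u_n^i$ of $E[c(w)]$ over $\mathcal F_n^i$-measurable $w$. This is his *tentative decision*. We set
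$$g_n^i=E[c(u_n^i)],\qquad V=\inf_{v\in R^p}E[c(v)],\qquad D_n=\max_{i,j}\|u_n^i-u_n^j\| .$$
Thus $D_n$ is the *disagreement*, $V$ is the *prior cost*, and $0\le g_n^i\le V$. In an estimation problem, $V$ is the variance of $x$.

A pair $a=(i,n)$ is called a *node*, and we write $\mathcal F_a,u_a,g_a$ accordingly. Node $a$ *knows* node $b$ if $u_b$ is $\mathcal F_a$-measurable. A *chain of length $k$* is a sequence of $k+1$ nodes in which each knows the one before it.

*Assumption 2 (Relay):* There are integers $k,T\ge1$ such that, for all $i,j,n$, there are chains of length at most $k$ from $(i,n)$ to $(i,n+1)$ and from $(j,n)$ to $(i,n+T)$.

Messages travel along the links of a strongly connected directed graph of diameter $d$. The schedule is deterministic and delays are at least one time unit. The schedule has *period* $B$ if, for every link and every $n$, some decision computed at time $n$ or later is delivered over that link by time $n+B$. Bounded delays and bounded gaps between transmissions give a finite period. The case $B=1$ is called *synchronous*. The network is *two-way* if the reverse of each link is also a link.

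We consider three special cases.

*1) Imperfect Memory* [11, Assumption 4]: The schedule has period $B$. At each time, an agent knows his previous decision and the messages that are arriving.

*2) Updating Sets* [11, Assumption 5]: There are nonempty sets $I(n)$ such that each agent in $I(n)$ knows, at time $n$, the time $n-1$ decisions of all agents in $I(n-1)$. Also, $\mathcal F_n^i=\mathcal F_{n-1}^i$ for $i\notin I(n)$. Bounded gaps mean here that every agent updates at least once in any $B$ consecutive instants. We start the clock after all have done so.

*3) Spanning Tree Protocol* [1]: Memory is perfect, meaning that $\mathcal F_n^i$ increases with $n$ and contains all messages received. Fix shortest path trees into and out of agent 1. A *sweep* uses the links of the inward tree, deepest first, and then those of the outward tree, shallowest first. One message is sent per time unit, and sweeps are repeated forever.

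*Lemma 1:* Assumption 2 holds with $k=T=dB$ in case 1), with $k=2B$ and $T=B$ in case 2), and with $k=2d+1$ and $T=4N$ in case 3).

Cases 1) and 2) are the settings of [11, Theorem 1]. Allowing instantaneous messages in case 1) would add at most $d$ to $k$.

Finally, we need a scale of memory between the extremes. For a schedule of period $B$, *round* $r$ consists of the times $rB,\dots,rB+B-1$.

*Assumption 3 (Memory of $L$ Rounds):* At any time in round $r$, an agent knows those of his past decisions, and those of the messages delivered to him, that were computed in rounds $r-L,\dots,r$. Here $L\ge1$.

An agent may know more than this, but he need not remember any raw observation. For $B=L=1$ we recover case 1). Perfect memory satisfies Assumption 3 for every $L$.

## III. CONVERGENCE AND AGREEMENT RESULTS

Assumption 1 is in force from now on. Proofs are collected in the Appendix. We begin with the result that needs the least memory.

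*Theorem 1:* Under Assumption 2,

a) $\displaystyle\sum_{n\ge0}\|u_{n+1}^i-u_n^i\|^2\le kV$ for every $i$;

b) $\displaystyle\sum_{n\ge0}D_n^2\le4kTV$;

c) with probability 1, $\displaystyle\sum_{n\ge 0}\big(|u_{n+1}^i-u_n^i|^2+|u_n^i-u_n^j|^2\big)<\infty$ for all $i,j$.

In particular, both limits in [11, Theorem 1] hold almost surely.

For synchronous communications, the bound in b) is $4d^2V$. One factor $d$ is the time taken by information to cross the network. The other appears because $d$ small differences between neighbors may all point the same way. The next theorem describes when the second factor can be removed.

*Theorem 2:* Let the cost be quadratic, the network two-way, and the schedule of period $B$. Under Assumption 3,
$$\sum_{n\ge0}D_n^2\le\frac{152\,B\,d^2}{\min\{L,d\}}\,V .$$

With $B=1$ and $L\ge d$, the total disagreement is therefore $O(dV)$, for any prior and any number of agents.

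It is pointed out in [11] that the imperfect memory theorem does not guarantee convergence of the decisions themselves. Such a conclusion cannot be added.

*Theorem 3:* On any network there is a synchronous, scalar, Gaussian estimation problem with imperfect memory in which the decisions converge neither almost surely nor in probability.

## IV. LOWER BOUNDS

We now show that the constants in Theorems 1 and 2 have the right order. For $K>0$ and an integer $H\ge0$, say that a problem with $V>0$ is *$(K,H)$-slow* if
$$D_n^2\ge\frac{K}{80(K+H)}\,V,\qquad n=0,\dots,H. \tag{1}$$

*Theorem 4:* Fix any two-way network of diameter $d$, synchronous communications, and any $H$.

a) There is a $(d^2,H)$-slow problem with perfect memory, a finite probability space, and $Q=I$.

b) For every $L\ge1$, there is a $(d^2/\min\{L,d\},H)$-slow scalar Gaussian estimation problem satisfying Assumption 3.

If each problem is held constant for $B$ instants and every message is delayed by $B$, all times are multiplied by $B$. Theorem 2 is thus sharp in $B$ as well.

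Part a) shows that Theorem 2 needs its assumption on the cost, and part b) that it needs memory. It also needs two-way links.

*Theorem 5:* Consider the directed ring of $N\ge7$ agents, and any $H$. There is a scalar Gaussian estimation problem, with perfect memory and with all observations obtained at time zero, which is $(N^2,H)$-slow for every deterministic schedule. Moreover, the inequality in (1) holds at any time by which at most $H$ messages have been sent.

Let $\tau(\varepsilon)$ be the first $n$ with $D_n^2\le\varepsilon^2V$. The preceding theorems determine its worst case.

*Corollary 1:* Let communications be synchronous and $0<\varepsilon\le1/20$. For each row below, the supremum of $\tau(\varepsilon)$ over all problems lies between $K/(100\varepsilon^2)$ and $152K/\varepsilon^2$.

| Network | Cost | Memory | $K$ |
|---|---|---|---|
| any two-way network | as in Assumption 1 | any $L\ge1$, or perfect | $d^2$ |
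| any two-way network | quadratic | $L$ rounds | $d^2/\min\{L,d\}$ |
| directed ring, $N\ge7$ | quadratic | any $L\ge1$, or perfect | $N^2$ |

## V. ESTIMATION OF A BOUNDED VARIABLE

In this section the agents have perfect memory and estimate a random variable with values in $[0,1]$. Following [1], two agents *$(\varepsilon,\delta)$-agree* if their estimates differ by more than $\varepsilon$ with probability at most $\delta$.

*Theorem 6:*

a) On any strongly connected network, under the spanning tree protocol, every pair of agents $(\varepsilon,\delta)$-agrees at some common time by which at most $12Nd/(\delta\varepsilon^2)$ messages have been delivered.

b) On any two-way network with synchronous communications, every pair $(\varepsilon,\delta)$-agrees at some common time $n\le38d/(\delta\varepsilon^2)$.

c) Consider the directed ring of $N\ge7$ agents and let $\varepsilon\le10^{-3}$. There is a problem, with Gaussian observations all obtained at time zero, having the following property. Under any deterministic schedule, as long as at most $N^2/(2\cdot10^6\varepsilon^2)$ messages have been sent, some pair fails to $(\varepsilon,1/2)$-agree.

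Part a) improves [1, Theorem 10] by a factor $d$. The ring has $d=N-1$, so part c) matches part a) for fixed $\delta\le1/2$, however the messages are scheduled. We do not claim that the dependence on $\delta$ is optimal. Also, [1] is formulated for finite probability spaces. Parts a) and b) cover these, but the example in part c) is continuous.

## VI. CONCLUSIONS

Under the hypotheses of the imperfect memory theorem of Tsitsiklis and Athans, agents agree almost surely and their total squared disagreement is bounded, although their decisions need not converge. With synchronous communications, the worst-case time to approximate agreement is quadratic in the diameter. It becomes linear when the cost is quadratic, links are two-way, and the memory is as long as the diameter, and each of these conditions is needed.

Two questions remain open. We do not know whether memory helps for costs that are smooth but not quadratic. Nor do we know whether Theorem 4b) holds, for short memories, when agents must retain all their own observations.

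## APPENDIX

*Proof of Lemma 1:* In case 1), $(i,n+1)$ knows $(i,n)$. To reach $(i,n+dB)$ from $(j,n)$, follow a shortest path from $j$ to $i$. Wait at each agent, one instant at a time, until the next suitable message leaves. Each link is crossed within $B$ instants. Every step of this chain advances time, so its length is at most $dB$.

In case 2), let $m\in(n-B,n]$ be the last update of $j$ up to time $n$, and let $m'\in(n,n+B]$ be the last update of $i$ up to time $n+B$. Choose $i_t\in I(t)$ for $m<t<m'$. Then $(j,n)$, the nodes $(i_t,t)$, and $(i,n+B)$ form a chain of length $m'-m<2B$. If $i\in I(n+1)$, the same construction with $j=i$ and $m'=n+1$ joins $(i,n)$ to $(i,n+1)$. Otherwise these two nodes have the same information.

In case 3), a complete sweep takes place between times $n$ and $n+4N$. It contains at most $2d$ successive messages leading from $j$ through agent 1 to $i$. By perfect memory, $(j,n)$, the nodes at which these messages are computed, and $(i,n+4N)$ form a chain. Also, $(i,n+1)$ knows $(i,n)$. □

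*Lemma 2:*

a) If $a$ knows $b$, then $\|u_a-u_b\|^2\le g_b-g_a$. If there is a chain of length at most $k$ from $b$ to $a$, then $\|u_a-u_b\|^2\le k(g_b-g_a)$.

b) Let the cost be quadratic. If $\|w\|<\infty$ and $w$ is measurable with respect to both $\mathcal F_a$ and $\mathcal F_b$, then $\langle u_a-u_b,w\rangle=0$.

*Proof:* a) For $0<t<1$, the decision $(1-t)u_a+tu_b$ is available at $a$. By optimality and Assumption 1,
$$g_a\le(1-t)g_a+tg_b-t(1-t)\|u_a-u_b\|^2 .$$
Divide by $t$ and let $t\to0$. For a chain, apply this to each step, use the Cauchy–Schwarz inequality, and telescope.

b) Completing the square gives $c(v)=(v-x)^TQ(v-x)+c_0$, where $x$ and $c_0\ge0$ are random. Hence $\|u_a-x\|<\infty$ and
$$E[c(u_a+tw)]=g_a+2t\langle u_a-x,w\rangle+t^2\|w\|^2 .$$
This is minimized at $t=0$, so $\langle u_a-x,w\rangle=0$. Subtract the same identity for $b$. □

*Proof of Theorem 1:* Lemma 2 gives $\|u_{n+1}^i-u_n^i\|^2\le k(g_n^i-g_{n+1}^i)$. Summing proves a). It also follows that $G_n=\max_ig_n^i$ is nonincreasing.

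Choose $l$ with $g_{n+T}^l=G_{n+T}$. For every $j$, Lemma 2 gives $\|u_n^j-u_{n+T}^l\|^2\le k(G_n-G_{n+T})$. Therefore,
$$D_n^2\le4k(G_n-G_{n+T}).$$
Since $\sum_n(G_n-G_{n+T})\le TG_0\le TV$, part b) follows.

By a), b), and monotone convergence, the series in c) is almost surely finite when each $|w|^2$ is replaced by $w^TQw$. The smallest eigenvalue of $Q(\omega)$ is positive and does not depend on $n$. This proves c). □

*Proof of Theorem 2:* We may assume $L\le d$. Let $\ell=\lceil L/2\rceil$, so that $2\ell-1\le L\le2\ell$.

For each link and each round $r$, designate one message computed in round $r$ and delivered by time $(r+1)B$. Both ends of the link know this message throughout rounds $r+1,\dots,r+L$. Each $g_n^i$ is nonincreasing in $n$, and $g^i_{(r+1)B}\le g^j_{rB}$ for every link from $j$ to $i$. Thus $\Gamma_r=\max_ig_{rB}^i$ is nonincreasing and
$$\Gamma_{r+d+1}\le g_a\le\Gamma_r\qquad\text{for every node $a$ in round $r$.} \tag{2}$$

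Fix a time $n$ in round $r-1$ and an agent $j$. Take a path $j=i_0,i_1,\dots,i_d=1$, padded if necessary by repeating agent 1. For $s\in\{0,2,\dots,2\ell-2\}$ and $0\le h\le2d$, define a node $a(h,s)$ in round $r+s+h$ as follows, where $0\le e<d$.

- At $a(2e,s)$, agent $i_e$ computes his designated message to $i_{e+1}$.
- At $a(2e+1,s)$, agent $i_{e+1}$ computes his designated message to $i_e$.
- If $i_e=i_{e+1}$, these two nodes are those of agent 1 at the first instants of their rounds. The node $a(2d,s)$ is also that of agent 1 at the first instant of its round.

For fixed $s$, these nodes form a chain. Put $w_{h,s}=u_{a(h+1,s)}-u_{a(h,s)}$.

We claim that $\langle w_{h,s},w_{h,s'}\rangle=0$ for $s<s'$. If $h$ is even, the two decisions in $w_{h,s}$ were exchanged between the agents who own $a(h,s')$ and $a(h+1,s')$, unless these agents coincide. If $h$ is odd, or if they coincide, all four nodes belong to one agent. In either case, each of $a(h,s')$ and $a(h+1,s')$ comes at least $s'-s-1\ge1$ and at most $s'-s+1\le L$ rounds after each of the two decisions. Both nodes therefore know $w_{h,s}$, which has finite norm by Lemma 2a). Lemma 2b) proves the claim.

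Let $z_h=\ell^{-1}\sum_su_{a(h,s)}$. By the claim and Lemma 2a),
$$\|z_{h+1}-z_h\|^2=\frac1{\ell^2}\sum_s\|w_{h,s}\|^2\le\frac1{\ell^2}\sum_s\big(g_{a(h,s)}-g_{a(h+1,s)}\big).$$
Apply the Cauchy–Schwarz inequality over $h$, telescope, and use (2). This gives
$$\|z_{2d}-z_0\|^2\le\frac{2d}{\ell^2}\sum_s\big(\Gamma_{r+s}-\Gamma_{r+s+3d+1}\big). \tag{3}$$

Each $a(0,s)$ belongs to agent $j$ and comes $s+1\le L$ rounds after time $n$, so it knows $(j,n)$. By Lemma 2a), (2), and convexity of the squared norm,
$$\|u_n^j-z_0\|^2\le\Gamma_{r-1}-\Gamma_{r-1+2\ell+d}. \tag{4}$$

Neither $z_{2d}$ nor the right-hand sides of (3) and (4) depend on $j$. Hence $D_n^2$ is at most 8 times the sum of those right-hand sides. Each round contains $B$ times, and $\sum_{r\ge0}(\Gamma_r-\Gamma_{r+m})\le mV$ for every $m$. Consequently,
$$\sum_nD_n^2\le8B\Big(2\ell+d+\frac{2d(3d+1)}{\ell}\Big)V\le8B\Big(3d+\frac{16d^2}{L}\Big)V\le\frac{152Bd^2}{L}V .\qquad\square$$

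In the Gaussian examples we use the following standard fact. If a centered Gaussian family contains $x$, and $u$ is a linear combination of some of its members, each uncorrelated with $x-u$, then $u$ is the conditional expectation of $x$ given those members.

*Proof of Theorem 3:* Let $\theta_n=\sum_{m=1}^n1/m$ and $\rho_n=\prod_{m=1}^n1/\cos(1/m)$. Then $\rho_n$ increases to a finite limit $\rho$. Take a standard Brownian motion $W$ and standard normal variables $\zeta,\zeta'$, all independent. Set
$$x=W(\rho^2),\qquad u_n=\tfrac12\big[W(\rho_n^2)+\rho_n(\zeta\cos\theta_n+\zeta'\sin\theta_n)\big].$$
For $m\in\{n-1,n\}$,
$$E[(x-u_n)u_m]=\tfrac14\rho_m\big(\rho_m-\rho_n\cos(\theta_n-\theta_m)\big)=0 .$$
Give every agent the information $\sigma(u_{n-1},u_n)$ at time $n\ge1$, and $\sigma(u_0)$ at time zero. Then $u_n^i=u_n$, and case 1) holds with $B=1$. Since $\theta_n\to\infty$ with vanishing steps, there are deterministic subsequences along which $u_n$ tends almost surely to $(x+\rho\zeta)/2$ and to $(x-\rho\zeta)/2$. □

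The next lemma turns a covariance function into an estimation problem.

*Lemma 3:* Let $0<\lambda<1$ and $\eta=(1-\lambda)/(1+\lambda)$. Let $\{Y_a\}$ be a finite centered Gaussian family whose indices have dates $t(a)\in\{0,\dots,H\}$. There is a centered Gaussian family $x,S_0,\dots,S_H$, independent of $\{Y_a\}$, such that
$$E[x^2]=4+4\eta H,\qquad E[S_n^2]=1+4\eta n,$$
and such that the variables $u_a=S_{t(a)}+Y_a$ satisfy
$$E[(x-u_a)u_b]=\lambda^{t(a)-t(b)}-E[Y_aY_b]\qquad\text{whenever }t(b)\le t(a). \tag{5}$$

*Proof:* Let $Z_0,\xi_1,\dots,\xi_H$ be standard normal, independent of each other and of $\{Y_a\}$. Define
$$Z_n=\lambda Z_{n-1}+\sqrt{1-\lambda^2}\,\xi_n,\qquad X_n=2Z_0+2\sqrt\eta\sum_{m=1}^n\xi_m,$$
and put $S_n=X_n-Z_n$ and $x=X_H$. We have $E[Z_n^2]=1$. Since $\sqrt{\eta(1-\lambda^2)}=1-\lambda$, induction gives $E[Z_nX_n]=2$. The two variances follow. For $m\le n$, the variable $x-X_n$ is independent of $S_m$, so
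$$E[(x-S_n)S_m]=E[Z_nS_m]=\lambda^{n-m}E[Z_m(X_m-Z_m)]=\lambda^{n-m}.$$
Independence from $\{Y_a\}$ now gives (5). □

*Proof of Theorem 4:* Choose two agents at distance $d$, and let $h(i)\in\{0,\dots,d\}$ be the distance of $i$ from the first. The values of $h$ at neighbors differ by at most 1. We specify the information up to time $H$. After that time, all agents are given $\mathcal F$.

a) For $a=(i,n)$ with $n\le H$, let $J(a)$ consist of $a$ and all nodes $(j,m)$ with $m<n$ and $j$ equal or adjacent to $i$. Let the $s_a$ be independent fair signs, and let $\mathcal F_a=\sigma(s_b:b\in J(a))$. These fields increase with time. Give the decision space an orthonormal basis consisting of a vector $e_*$ and one vector $e_a$ for each node. Define
$$z_a=\frac{h(i)e_*+s_ae_a}{d},\qquad C_a=2+\frac{3(H-n)}{d^2},\qquad p_a=-M\sum_{b\notin J(a)}s_be_b,$$
where $M$ is a large constant. As in convex interpolation [10], we take the cost to be a maximum of quadratics:
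$$f_a(v)=C_a+p_a^Tv+|v-z_a|^2,\qquad c(v)=\max\big\{|v|^2,\ \max_af_a(v)\big\}.$$
Then $c(v)-|v|^2$ is a maximum of affine functions, so Assumption 1 holds with $Q=I$.

We check that $c(z_b)=C_b$ for every $b$. First, $f_b(z_b)=C_b$ and $|z_b|^2\le2\le C_b$. If $b\in J(a)$ and $b\ne a$, then $p_a^Tz_b=0$ and $|z_b-z_a|^2\le3/d^2\le C_b-C_a$, so $f_a(z_b)\le C_b$. If $b\notin J(a)$, then $p_a^Tz_b=-M/d$, and the same inequality holds for $M$ large enough.

Since $E[p_a|\mathcal F_a]=0$, we have for every $v$
$$E[c(v)|\mathcal F_a]\ge E[f_a(v)|\mathcal F_a]=C_a+|v-z_a|^2 .$$
The $\mathcal F_a$-measurable decision $z_a$ has cost $C_a$, so $u_a=z_a$. In particular, $\mathcal F_a$ contains all messages received. The two chosen agents give $D_n^2\ge1$ for $n\le H$, while $0<V\le c(0)\le4+3H/d^2$. This proves (1) with $K=d^2$.

b) Let $K=d^2/\min\{L,d\}$. Suppose first that $L>d$ or $d\le9$, so that $K\le9d$. Let $W$ be a random walk from zero with standard normal steps, and let $x=W_{H+d}$. At time $n$, agent $i$ knows $W_m$ for all $m\le n+d-h(i)$. Then $u_n^i=W_{n+d-h(i)}$, memory is perfect, and every agent knows the earlier decisions of his neighbors. We have $D_n^2=d$ and $V=H+d$, which gives (1).

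Now let $L\le d$ and $d\ge10$. Set
$$\gamma=\frac{1-\cos(\pi/d)}4,\qquad \eta=8L\gamma\le\frac{\pi^2L}{d^2}<1,\qquad \lambda=\frac{1-\eta}{1+\eta}.$$
Define $b(0)=2L\gamma$, $b(t)=-\gamma$ for $1\le|t|\le L$, and $b(t)=0$ otherwise. For integers $h,t$, let
$$R(h,t)=\tfrac12\lambda^{|t|}\cos(\pi h/d)+\lambda^{|t|}\big(\tfrac12-b(t)\big)+(-1)^h\lambda^{|t|}b(t).$$

Each of the three terms is positive semidefinite. The first is a product of such functions. So is the third, because $b$ has Fourier transform $2\gamma\sum_{t=1}^L(1-\cos t\theta)\ge0$. For the second, the transform of $\lambda^{|t|}$ is at least $(1-\lambda)/(1+\lambda)=\eta$, while $\sum_t|b(t)|=4L\gamma=\eta/2$.

Let $Y(h,t)$ be a centered stationary Gaussian field with covariance $R$. Direct substitution gives
$$R(0,t)=\lambda^{|t|}\ \text{ for all }t,\qquad R(\pm1,t)=\lambda^{|t|}\ \text{ for }1\le|t|\le L,\qquad R(d,0)\le0 .$$
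Apply Lemma 3 to $Y_{(i,n)}=Y(h(i),n)$, with date $n$. Let $\mathcal F_n^i$ be generated by the new observation $u_{(i,n)}$ and by the $u_{(j,m)}$ with $\max\{0,n-L\}\le m<n$ and $j$ equal or adjacent to $i$. By (5), all these generators are uncorrelated with $x-u_{(i,n)}$. Hence $u_{(i,n)}$ is the tentative decision, and Assumption 3 holds. Finally,
$$D_n^2\ge2-2R(d,0)\ge2,\qquad V=4+4\eta H\le4+40H/K,$$
which gives (1). □

*Proof of Theorem 5:* Number the agents $0,\dots,N-1$, with links from $i$ to $i+1$. All congruences are modulo $N$. Put $\phi=2\pi/N$ and $\kappa=2-2\cos\phi$. Since $N\ge7$, we have $0<\kappa<1$. Let
$$\lambda=\sqrt{1-\kappa},\qquad \beta_t=(1-\kappa)^{-t},\qquad q(t)=\frac{\cos(\phi(t-\frac12))}{\cos(\phi/2)} .$$
The function $q$ has period $N$ and satisfies $q(0)=q(1)=1$ and $q(t+1)=(2-\kappa)q(t)-q(t-1)$.

We first construct a centered Gaussian sequence with $E[M_t^2]=\beta_t$ and $E[M_{t+1}M_t]=\beta_t$. Let $M_0$ be standard normal, and obtain $M_1$ by adding independent noise of variance $\beta_1-1$. Given $M_0,\dots,M_t$, put $m=(2-\kappa)M_t-M_{t-1}$. Using $\beta_{t-1}=(1-\kappa)\beta_t$, we find
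$$E[mM_t]=\beta_t,\qquad E[m^2]=(1+\kappa-\kappa^2)\beta_t<\beta_{t+1}.$$
We may therefore obtain $M_{t+1}$ by adding independent noise to $m$.

For fixed $s$, the numbers $E[M_tM_s]/\beta_s$ equal 1 at $t=s$ and $t=s+1$, and then obey the recursion of $q$. Thus $Y_t=M_t/\sqrt{\beta_t}$ satisfies
$$E[Y_tY_s]=\lambda^{t-s}q(t-s),\qquad s\le t .$$
Apply Lemma 3 to $Y_0,\dots,Y_{H'}$, where $H'=H+N-1$ and $Y_t$ has date $t$. By (5),
$$E[(x-u_t)u_s]=0\qquad\text{if }s\le t\text{ and }t-s\equiv0\text{ or }1. \tag{6}$$
Also, $E[u_t^2]=2+4\eta t$ is strictly increasing. By (6) and the Cauchy–Schwarz inequality,
$$E[(x-u_t)u_s]=E[u_s^2]-E[u_tu_s]>0\qquad\text{if }s>t. \tag{7}$$

We next define the observations. For $N\le t\le H'$, let $P_t=\{s:N\le s\le t,\ s\equiv t\}$; for $t<N$, let $P_t$ be empty. For $t\ge N$ we seek
$$y_t=u_t-\sum_{s'\in P_t}\theta_{t,s'}u_{s'-1}$$
uncorrelated with $x-u_{s-N}$ for every $s\in P_t$. The matrix of this linear system has entries $E[(x-u_{s-N})u_{s'-1}]$. They vanish for $s'<s$ by (6), and are positive for $s'=s$ by (7). The matrix is triangular and invertible, so the coefficients exist. By (6), $y_t$ is also uncorrelated with $x-u_s$ when $s\ge t$ and $s\equiv t$. It is therefore uncorrelated with $x-u_s$ for *every* $s\equiv t$ in $\{0,\dots,H'\}$.

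At time zero, agent $i$ observes $u_i$, all $y_t$ with $t\equiv i$, and, if $i\ge1$, also $u_{i-1}$. For $t\equiv i$, let $\mathcal G_t$ be generated by these observations and by $\{u_{s-1}:s\in P_t\}$. The variable $u_t$ is a linear combination of the generators, all of which are uncorrelated with $x-u_t$. Hence $E[x|\mathcal G_t]=u_t$.

Say that the system is *in state $t$* if the agents' fields are $\mathcal G_{t-N+1},\dots,\mathcal G_t$. It starts in state $N-1$. In state $t<H'$, any message in transit carries some $u_s$ with $s\le t$, and is addressed to the agent congruent to $s+1$. If $s<t$, he already knows it. If $s=t$, its arrival changes his field from $\mathcal G_{t+1-N}$ to $\mathcal G_{t+1}$. Thus, under any deterministic schedule, the state advances by at most one per message and by at most one per time unit. Up to time $H$, and as long as at most $H$ messages have been sent, the system is in some state $t\le H'$.

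In state $t$, two of the agents hold $u_t$ and $u_{t-h}$, where $h=\lceil N/2\rceil$. Since $q(h)\le0$,
$$D_n^2\ge E[(Y_t-Y_{t-h})^2]\ge2 .$$
Finally, $\eta\le1-\lambda^2=\kappa\le4\pi^2/N^2$, so
$$V=4+4\eta H'\le27+158H/N^2 . \tag{8}$$
These two bounds give (1) with $K=N^2$. □

*Proof of Corollary 1:* Theorem 1 with $k=T=d$, or Theorem 2 for the second row, gives $\sum_nD_n^2\le152KV$. This implies the upper bound. For the lower bound, apply Theorem 4 or 5 with $H$ the largest integer below $K/(100\varepsilon^2)$. Since $\varepsilon\le1/20$, we have $80(K+H)\varepsilon^2<K$. By (1), $\tau(\varepsilon)\ge H+1$. □

*Proof of Theorem 6:* Here $V\le1/4$. In part a), Lemma 1 and Theorem 1 give $\sum_nD_n^2\le4N(2d+1)\le12Nd$. In part b), Theorem 2 gives $\sum_nD_n^2\le38d$. In each case $D_n^2\le\delta\varepsilon^2$ for some $n$ in the stated range, and Chebyshev's inequality completes the argument.

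For part c), take the observations of Theorem 5 with $H=\lfloor N^2/(2\cdot10^6\varepsilon^2)\rfloor$, and write $\sigma^2=E[x^2]$. By (8) and $\varepsilon\le10^{-3}$, we have $\sigma\le1/(80\varepsilon)$. Let the agents estimate $\Phi(x/\sigma)$, where $\Phi$ is the standard normal distribution function. Then
$$E[\Phi(x/\sigma)|\mathcal G_t]=\Phi(u_t/\sigma_t),\qquad \sigma_t^2=\sigma^2+E[(x-u_t)^2]\in[\sigma^2,2\sigma^2].$$
This estimate is a strictly increasing function of $u_t$. Messages therefore carry the same information as before, and the states evolve in the same way.

In state $t$, put $\alpha=u_t/\sigma_t$ and $\alpha'=u_{t-h}/\sigma_{t-h}$, with $h=\lceil N/2\rceil$. Both are centered Gaussian variables of variance at most 1. Since $\{Y_t\}$ is independent of $\{S_t\}$ and $E[Y_tY_{t-h}]\le0$,
$$E[(\alpha-\alpha')^2]\ge\sigma_t^{-2}+\sigma_{t-h}^{-2}\ge\sigma^{-2}.$$
Hence $|\alpha-\alpha'|\le1/(4\sigma)$ has probability at most $0.2$, and $\max\{|\alpha|,|\alpha'|\}>2$ has probability at most $0.1$. Outside these two events, the bound $\Phi'>1/20$ on $[-2,2]$ gives
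$$|\Phi(\alpha)-\Phi(\alpha')|>\frac1{80\sigma}\ge\varepsilon .$$
The two agents thus differ by more than $\varepsilon$ with probability at least $0.7$. □
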